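# Marginalizing out the tree in state-dependent birth-death models of evolution using short alignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bayesian inference of speciation, extinction and state-switching rates when the phylogeny is unknown. The data are the states of $n$ sampled species and an alignment of $k$ Jukes–Cantor sites evolving under a known strict clock. The birth-death model may have any finite number of states, which covers the constant-rate model and BiSSE. Priors are supported on a compact set of positive rates, and the true rates are supercritical and lie outside an explicit null set. We prove that if $k/\log n\to\infty$, then integrating over all trees gives asymptotically the same posterior of the rates as observing the true dated tree. It also gives the same Bayes factors between models that contain the true rates. A simulation-based algorithm approximates these quantities to any fixed accuracy in expected polynomial time. For the constant-rate model the condition on $k$ is necessary: no constant multiple of $\log n$ sites suffices.

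## 1 Introduction

Birth-death models describe how speciation and extinction produce an evolutionary tree. Kudlicka et al. (2019) wrote such models as probabilistic programs and estimated their posteriors and marginal likelihoods with an alive particle filter. Ronquist et al. (2021) used this approach to compare models of diversification. Both take the dated tree as the observation, although in practice it is inferred from sequences. Kudlicka et al. close by asking whether the learning of rates can be combined with the learning of trees.

The Bayesian answer is to integrate over all topologies and node ages, usually by Markov chain Monte Carlo (e.g., Kühnert et al., 2016). This leaves two questions. How much information about the rates is lost because the tree is unknown? Can the integral be computed efficiently?

Existing theory mostly concerns the tree itself. Logarithmically many sites recover its shallow parts, apart from short branches (Erdős et al., 1999; Mossel, 2007; Daskalakis et al., 2011), whereas its deep parts can require polynomially many (Mossel, 2004). Rates have also been related to summaries such as cherry frequencies (Plazzotta and Colijn, 2016), segregating sites (Park et al., 2021) and clusters of identical sequences (Tran-Kiem and Bedford, 2024). These results do not compare the tree-marginalized likelihood with the likelihood of the true tree. The comparison is delicate because the posterior has width $n^{-1/2}$, while each estimated node age has an error of order $k^{-1/2}$.

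In this paper we answer both questions for finite-state birth-death models with observed tip states. We assume a Jukes–Cantor strict clock, compactly supported priors and generic supercritical rates. When $k/\log n\to\infty$, the two likelihoods are asymptotically proportional (Theorem 1), and their common shape can be approximated in polynomial time (Theorem 2). For the constant-rate model, the two posteriors stay apart whenever $k=O(\log n)$ (Theorem 3).

The proof rests on a locality property: the score of a large tree is nearly a sum of scores of shallow clades, and these hardly depend on the unobserved ancestral states. Shallow clades can be estimated from short sequences, and the resulting bias can be removed by running the generative model.

Section 2 gives the setting, Section 3 the algorithm and Section 4 the theorems. Section 5 discusses their limits. All proofs are in the supplementary material.

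## 2 Background

### 2.1 Birth-death models with states

Each species has a state $s\in\{1,\dots,K\}$. It splits into two species of the same state at rate $\lambda_s$, goes extinct at rate $\mu_s$, and switches to $s'\ne s$ at rate $q_{ss'}$. The case $K=1$ is the constant-rate birth-death (CRBD) model, $K=2$ is BiSSE (Maddison et al., 2007), and general $K$ is MuSSE (FitzJohn, 2012). The vector $\theta$ of all $d=K(K+1)$ rates lies in a compact box $\Theta\subset(0,\infty)^d$.

All vectors are rows. Let $Q$ be the generator of the switches and put
$$A=Q+\operatorname{diag}(\lambda_s-\mu_s).$$
Let $r(\theta)$ be the leading eigenvalue of $A$, and $\pi(\theta)$ its positive left eigenvector with sum one.

*Ages* are measured before the present. The process starts at a known age $\tau$ from one species, whose state has a known distribution. Each extant species is sampled independently with a known probability $\rho\in(0,1]$. The vector $N$ counts the sampled species by state, and $n$ is their total number. The *reconstructed tree* $T$ is their dated genealogy together with their states. We write $t_{ij}$ for the age of the most recent common ancestor of species $i$ and $j$.

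### 2.2 Sequences and marginal likelihoods

Each species carries $k$ nucleotides, uniformly distributed at the origin. Along every lineage, each site is independently replaced by a uniform nucleotide at rate 1. This is the Jukes–Cantor model, and it fixes the unit of time. Given $T$, species $i$ and $j$ agree at a site with probability $(1+3e^{-2t_{ij}})/4$.

The data $D$ are the unordered list of states and sequences of the sampled species. Their likelihood is
$$p(D\mid\theta)=\int p(D\mid T)\,p(T\mid\theta)\,dT .$$

A *model* $M$ is an affine subspace of $\mathbb R^d$ with a prior density on its intersection with $\Theta$, bounded away from zero and infinity. Its marginal likelihoods are $p(D\mid M)$ and $p(T\mid M)$.

### 2.3 Asymptotic setting

The data have law $P=P_{\theta_0}$, and $\tau\to\infty$ with $k=k(\tau)$. We write $r=r(\theta_0)$, $\pi=\pi(\theta_0)$ and $\nu=e^{r\tau}$.

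**Assumption A.** The point $\theta_0$ is interior to $\Theta$, $r>0$, and no eigenvalue of $A(\theta_0)$ has real part $r/2$.

The last condition excludes only a Lebesgue null set, because adding a constant to every $\mu_s$ shifts all eigenvalues equally.

Convergence in probability, $o_P$ and $O_P$ refer to $P$ conditioned on $S=\{n\ge1\}$. The probability of $S$ is bounded away from zero, and $\log n=r\tau+O_P(1)$. Thus $k/\tau\to\infty$ is the same as $k/\log n\to\infty$.

Our constructions use an integer depth $L$. We write $X_{\tau,L}=o_*(1)$ if, for every $\varepsilon>0$,
$$\lim_{L\to\infty}\limsup_{\tau\to\infty}P(|X_{\tau,L}|>\varepsilon\mid S)=0 .$$

## 3 Methods

### 3.1 Scoring shallow clades

A *clade of age $L$* is the reconstructed tree $x$, possibly empty, of one species alive at age $L$. Let $p^L_{\theta,s}(x)$ be its density when that species has state $s$. Define the score and the information per tip by
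$$\sigma^L_{\theta,s}(x)=\nabla_\theta\log p^L_{\theta,s}(x),\qquad J_L(\theta)=\rho^{-1}e^{-r(\theta)L}\sum_s\pi_s(\theta)\operatorname{Cov}_{\theta,s}\big(\sigma^L_{\theta,s}\big).$$

If species $i$ and $j$ agree at a fraction $a_{ij}$ of the sites, put
$$\hat t_{ij}=-\tfrac12\log\frac{4a_{ij}-1}{3},$$
with $\hat t_{ij}=\infty$ if $a_{ij}\le1/4$. For $L\ge2$, run single-linkage clustering on these values and stop at height $L-1$. This gives a forest of dendrograms. We score each as if it descended from a species in state 1 at age $L$:
$$G_\theta(D)=\sum_{\text{dendrograms }\hat x}\sigma^L_{\theta,1}(\hat x).$$
A dendrogram that is not binary with positive branch lengths contributes zero.

The gap between $L-1$ and $L$ matters. Many dendrograms are wrong, but with high probability none joins two true clades of age $L$. The errors in different clades are then conditionally independent.

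### 3.2 Calibration by simulation

We remove the bias of $G_\theta$ by simulation, as in indirect inference (Gouriéroux et al., 1993). Let $m(\theta)$ be the $K\times d$ matrix whose row $s$ is the mean of $G_\theta$ on data generated under $\theta$ from one species in state $s$ at age $L$.

The required correction is $Z_Lm(\theta)$, where the unobserved vector $Z_L$ counts the species alive at age $L$ by state. Let $\Pi$ be the spectral projection of $A$ onto the eigenvalues with real part above $r(\theta)/2$. We use
$$\widehat\Delta_L(\theta)=G_\theta(D)-\rho^{-1}Ne^{-LA}\Pi\,m(\theta).$$
The components of $Z_L$ kept by $\Pi$ can be recovered from the present-day counts. The others are small enough to ignore. This is the classical division of branching-process fluctuations at half the growth rate (Athreya and Ney, 1972; Janson, 2004).

### 3.3 A Gaussian surrogate for the likelihood

A preliminary estimate comes from two kinds of counts. For rational $0<u<u'<u''<1/2$ and states $s\ne s'$, count:

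- ordered pairs of distinct species $i,j$ in state $s$ with $\hat t_{ij}<u$;
- ordered triples of distinct species $i,j,l$ in states $s',s',s$ with $\hat t_{ij}<u$ and $u'<\hat t_{il}<u''$.

Only the pair counts occur when $K=1$. Lemma 8 provides a fixed finite vector $\Phi(D)$ of these counts that identifies $\theta$. Let row $s$ of $\bar\Phi_k(\theta)$ be its mean for one species in state $s$ at age 1, and put
$$w_k(\theta)=\rho^{-1}e^{-A}\bar\Phi_k(\theta),\qquad Y(\theta)=\Phi(D)-Nw_k(\theta).$$

**Algorithm 1. Tree-marginalized likelihood with depth $L$.**

1. Take the grid in $\Theta$ of mesh $2^{-\lceil\log_4n\rceil}$. At each grid point, estimate $w_k$ from $n^{d+3}$ simulations per state.
2. Let $\bar\theta$ minimize the resulting estimate of $|Y(\theta)|$ over the grid.
3. Estimate $m(\bar\theta)$ and $J_L(\bar\theta)$ from $n^2$ simulations per state.
4. Using these estimates, set $\widehat J=nJ_L(\bar\theta)$ and $\tilde\theta=\bar\theta+\widehat\Delta_L(\bar\theta)\widehat J^{-1}$, with a pseudoinverse if necessary.
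5. Return $\Gamma(\theta)=\exp\{-\frac12(\theta-\tilde\theta)\widehat J(\theta-\tilde\theta)^\top\}$.

Step 4 is Le Cam's one-step correction of a discretized estimator (van der Vaart, 1998, Section 5.7).

## 4 Results

For an observation $X$, write $\Lambda_X(\theta)=p(X\mid\theta)/p(X\mid\theta_0)$.

**Theorem 1.** *Suppose that Assumption A holds and $k/\tau\to\infty$. For every model $M$ containing $\theta_0$,*
$$\frac{\int|\Lambda_D-\Lambda_T|\,p(d\theta\mid M)}{\int\Lambda_T\,p(d\theta\mid M)}\to0\quad\text{in probability.}$$
*Moreover, in probability:*

1. *$\|p(\theta\mid D,M)-p(\theta\mid T,M)\|_{\rm TV}\to0$.*
2. *If a second model $M'$ contains $\theta_0$, then*
$$\frac{p(D\mid M)}{p(D\mid M')}=(1+o_P(1))\,\frac{p(T\mid M)}{p(T\mid M')} .$$
3. *If $M'$ does not contain $\theta_0$, both Bayes factors tend to infinity.*

**Theorem 2.** *For fixed $K,\Theta,\rho$ and $L$, Algorithm 1 uses an expected number of arithmetic operations polynomial in $n$ and $k$. Under the hypotheses of Theorem 1,*
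$$\frac{\int|\Lambda_D-\Gamma/\Gamma(\theta_0)|\,p(d\theta\mid M)}{\int\Lambda_D\,p(d\theta\mid M)}=o_*(1).$$

Hence, for any $\varepsilon>0$ and a sufficiently large fixed $L$ depending on $\varepsilon$ and $\theta_0$, we may use $\Gamma$ in place of $p(D\mid\theta)$. For large $\tau$, with probability at least $1-\varepsilon$, the posterior has total variation error at most $\varepsilon$ and the Bayes factor in part 2 has relative error at most $\varepsilon$. Only integrals of fixed dimension remain.

### 4.1 Constant-rate birth-death model

For $K=1$, Assumption A holds at every interior point with $\lambda>\mu$. Here the sequence length in Theorem 1 cannot be reduced.

**Theorem 3.** *Let $K=1$, let Assumption A hold, and let $M$ be the two-parameter model. If $k\le\kappa\tau$ for a constant $\kappa$, then*
$$\lim_{\delta\downarrow0}\limsup_{\tau\to\infty}P\big(\|p(\theta\mid D,M)-p(\theta\mid T,M)\|_{\rm TV}<\delta\ \big|\ S\big)=0 .$$

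The theorem also applies along subsequences. For the CRBD model, the two posteriors therefore merge **if and only if** $k/\log n\to\infty$.

### 4.2 Binary-state speciation and extinction model

Kudlicka et al. use BiSSE with $q_{01}=q_{10}=\varsigma$. With their gamma priors truncated to $\Theta$, this is a model in our sense. So is the neutral submodel $\lambda_0=\lambda_1$, $\mu_0=\mu_1$.

Suppose that the trait is neutral, with interior rates satisfying $0<\lambda-\mu\ne4\varsigma$. Then Assumption A holds. If $k/\log n\to\infty$, the Bayes factor for trait-dependent diversification is asymptotically the same from the alignment as from the true tree.

## 5 Discussion and conclusion

Under our assumptions, an alignment of $\log n\log\log n$ sites supports asymptotically the same inference about diversification as the true dated tree. The integral over trees can be approximated with two ingredients: a simulator of the model and the likelihood of shallow clades.

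Several restrictions remain. The proofs use the symmetry of the Jukes–Cantor model, a strict clock and observed tip states. They do not cover an eigenvalue with real part exactly $r/2$, and necessity is proved only for $K=1$. We give no rate of convergence. Algorithm 1 integrates the tree out without sampling it, and the degree of its polynomial cost grows with $K$. Relaxed clocks and hidden states are natural next cases.

---

# Supplementary material

## A Preliminaries

Constants $c,C$ do not depend on $\tau,k,L$, while $c_L,C_L$ may depend on $L$. We write $E^L_{\theta,s}$ for expectation over a clade of age $L$ and its sequences, and omit $\theta$ when it equals $\theta_0$. The number of tips of $x$ is $|x|$.

Let $Z(u)$ count the species by state $u$ time units after the origin, so that $Z_L=Z(\tau-L)$. Its mean is $E[Z(0)]e^{uA}$. The Kesten–Stigum theorem (Athreya and Ney, 1972, Chapter V) applies to irreducible supercritical finite-type Markov branching processes with finite second moments. It gives $e^{-ru}Z(u)\to\zeta\pi$ almost surely, with $\zeta>0$ on non-extinction. With the law of large numbers for the sampling, we obtain, for fixed $L$,
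$$\log(n/\nu)=O_P(1),\qquad N/n\to\pi,\qquad Z_L/n\to\rho^{-1}e^{-rL}\pi. \tag{1}$$

**Lemma 1.** *Let $L\ge1$. For $x$ empty or with positive branch lengths, $p^L_{\theta,s}(x)$ is positive and smooth in $\theta$ and the node ages. Uniformly on $\Theta$,*
$$|\nabla^i_\theta\log p^L_{\theta,s}(x)|\le C_L(1+|x|)^i,\qquad i=1,2,3.$$

*Proof.* Let $\psi_s(t)$ be the probability that a species in state $s$ at age $t$ has no sampled descendant. It solves an ordinary differential equation with smooth coefficients, and $\psi_s(L)\ge c$. This covers the empty clade.

For nonempty $x$, the density is a sum over node states of products of $O(|x|)$ factors (Maddison et al., 2007). Apart from constants, each factor is a speciation rate or an entry of the transition matrix along a branch for the linear equation with coefficient
$$Q+\operatorname{diag}\big(2\lambda_s\psi_s(t)-\lambda_s-\mu_s\big).$$
On a branch of length $b\le L$, the diagonal entries are at least $c_L$ and the others are at least $c_Lb$. Their first three $\theta$-derivatives are bounded by $C_L$ and $C_Lb$, respectively. Hence $|\nabla^ip|\le C_L(1+|x|)^ip$, which gives the claim. ∎

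By comparison with a pure-birth process, $|x|$ has an exponential moment for fixed $L$, uniformly on $\Theta$. Also,
$$p^L_{\theta,s}(x)\le p^L_{\theta',s}(x)\,e^{C_L|\theta-\theta'|(1+|x|)}.$$
These facts justify the differentiation under expectations and the dominated convergence used below.

Call a deterministic sequence $\theta_\tau$ *local* if $\sqrt\nu\,|\theta_\tau-\theta_0|$ is bounded. For such a sequence, $e^{r(\theta_\tau)\tau}/\nu\to1$. The *complete history* records all speciations, extinctions and switches.

**Lemma 2.** *Let $\theta_\tau$ be local and $L\ge0$. For large $\tau$, both Kullback–Leibler divergences between the laws, under $\theta_0$ and $\theta_\tau$, of the complete history older than $L$ are at most $C\nu|\theta_\tau-\theta_0|^2e^{-rL}$.*

*Proof.* The log-likelihood is $\sum_a(n_a\log\theta_a-\theta_a\ell_a)$. Here $n_a$ counts events of kind $a$, and $\ell_a$ is the total lineage time exposed to them. The divergence from $\theta$ to $\theta'$ is
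$$\sum_aE_\theta[\ell_a]\big(\theta_a\log(\theta_a/\theta'_a)-\theta_a+\theta'_a\big).$$
Near $\theta_0$ we have $E_\theta\ell_a\le Ce^{r(\theta)(\tau-L)}$. ∎

Adding the sampling and the sequences leaves these divergences unchanged, and passing to a partial observation can only reduce them. For a likelihood ratio $\Lambda=dP'/dP$, an event $\mathcal E$ and $B\ge2$, we use the standard inequalities
$$E|\log\Lambda|\le \mathrm{KL}(P\|P')+\sqrt{2\,\mathrm{KL}(P\|P')}, \tag{2}$$
$$E(\Lambda-B)_+\le\frac{\mathrm{KL}(P'\|P)+1}{\log B},\qquad P(\mathcal E)\le\frac{\mathrm{KL}(P\|P')+1}{\log(1/P'(\mathcal E))}. \tag{3}$$

Call the data *$L$-separated* if $\hat t_{ij}>L-1/2$ whenever $t_{ij}\ge L$.

**Lemma 3.** *For $L\ge1$, the conditional probability given $T$ that the data are not $L$-separated is at most $n^2e^{-c_Lk}$. Given the complete history older than $L$, the clades of age $L$, each together with its internal values $\hat t_{ij}$, are independent. The law of each depends only on $\theta$, $k$, $L$ and its initial state.*

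*Proof.* The first claim is Hoeffding's inequality and a union bound. The rest follows from the branching property, since under the Jukes–Cantor model the pattern of agreements within a clade is independent of its ancestral sequence. ∎

## B Proof of the equivalence of the two likelihoods

For a clade $x$ of age $L$, let $g(x)$ be the sum of $\sigma^L_1$ over the nonempty subtrees obtained by cutting $x$ at age $L-1$. This is the value of $G_{\theta_0}$ when all ages are known exactly. The next lemma is the locality property. Its telescoping argument is in the spirit of the pinning lemma (Montanari, 2008).

**Lemma 4.** *The matrices $J_L=J_L(\theta_0)$ are bounded, and*
$$\varepsilon_L^2:=e^{-rL}\max_sE^L_s|g-\sigma^L_s|^2\to0\quad\text{as }L\to\infty.$$

*Proof.* Suppose that, besides $x$, we observe the complete history between ages $L$ and $L-1$, and the clade $x_v$ of each species $v$ alive at age $L-1$. The score of this richer observation is
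$$\Sigma=\Sigma_0+\sum_v\sigma^{L-1}_{s_v}(x_v),$$
where $\Sigma_0$ is the score of the first unit of time and $E|\Sigma_0|^2\le C$. Fisher's identity gives $\sigma^L_s=E^L_s[\Sigma\mid x]$.

Put $I_s(L)=E^L_s|\sigma^L_s|^2$ and $\eta_s(L)=E^L_s|\Sigma-\sigma^L_s|^2$. The terms of the sum over $v$ are conditionally independent and centered, so
$$I_s(L)+\eta_s(L)=E^L_s|\Sigma_0|^2+\sum_u(e^A)_{su}I_u(L-1).$$
Multiply by $e^{-rL}\pi_s$, sum over $s$, and use $\pi e^A=e^r\pi$:
$$\rho\operatorname{tr}J_L+e^{-rL}\sum_s\pi_s\eta_s(L)\le\rho\operatorname{tr}J_{L-1}+Ce^{-rL}.$$
Summing over $L$ shows that $J_L$ is bounded and that $\eta(L):=1+\max_s\eta_s(L)=o(e^{rL})$.

Now start in state 1 and fix a state $u$. With probability at least $c$, the first unit of time has no speciation or extinction, has at most one switch, and ends in state $u$. On this event $|\Sigma_0|\le C$, and $x$ is a clade with law $p^{L-1}_u$ whose stem has been lengthened. Therefore
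$$E^{L-1}_u|\sigma^{L-1}_u-\sigma^L_1|^2\le C\eta(L).$$
Also with probability at least $c$, the first event is an extinction within one time unit. Then $x=\varnothing$ and $|\Sigma|\le C$, so $|\sigma^L_1(\varnothing)|^2\le C\eta(L)$. Together,
$$E^{L-1}_u\big|\sigma^{L-1}_u-\sigma^L_1\mathbf 1_{x\ne\varnothing}\big|^2\le C\eta(L).$$

From any initial state, the number of species alive after one time unit has bounded second moment. Cauchy–Schwarz therefore gives $E^L_s|g-(\Sigma-\Sigma_0)|^2\le C\eta(L)$. Hence $E^L_s|g-\sigma^L_s|^2\le C\eta(L)$. ∎

**Lemma 5.** *Uniformly for $\theta$ near $\theta_0$ and $L\le\tau$,*
$$E_\theta\big|Z_L-\rho^{-1}Ne^{-LA}\Pi\big|^2\le Ce^{r(\theta)(\tau-L)}.$$

*Proof.* In this proof $r$ means $r(\theta)$. By Assumption A and the contour formula for spectral projections, there is $\gamma>0$ such that, near $\theta_0$ and for $t\ge0$,
$$\|e^{tA}(1-\Pi)\|\le Ce^{(r/2-\gamma)t},\qquad\|e^{-tA}\Pi\|\le Ce^{-(r/2+\gamma)t}.$$
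We have $dZ(t)=Z(t)A\,dt+d\mathcal M(t)$, where the martingale $\mathcal M$ has expected quadratic variation rate at most $Ce^{rt}$. With $u=\tau-L$, variation of constants gives
$$E_\theta|Z(u)(1-\Pi)|^2\le Ce^{(r-2\gamma)u}+C\int_0^ue^{rt}e^{(r-2\gamma)(u-t)}dt\le Ce^{ru},$$
$$E_\theta|Z(\tau)e^{-LA}\Pi-Z(u)\Pi|^2\le C\int_u^\tau e^{rt}e^{-(r+2\gamma)(t-u)}dt\le Ce^{ru}.$$
Finally, $E_\theta|\rho^{-1}N-Z(\tau)|^2\le Ce^{r\tau}$ and $\|e^{-LA}\Pi\|^2\le Ce^{-rL}$. Adding the three contributions proves the claim. ∎

For the rest of Appendices B and C, $k/\tau\to\infty$. Let $v$ range over the species alive at age $L$, and put
$$\Delta_L(\theta)=\sum_v\sigma^L_{\theta,s_v}(x_v).$$

**Lemma 6.** *For every local sequence, $\nu^{-1/2}\big(\widehat\Delta_L(\theta_\tau)-\Delta_L(\theta_\tau)\big)=o_*(1)$.*

*Proof.* We first work under $P_{\theta_\tau}$, with all quantities evaluated at $\theta_\tau$. Let $G_v$ be the statistic $G$ computed from the descendants of $v$ alone. By Lemma 3, with probability tending to one the data are $L$-separated, and then $G(D)=\sum_vG_v$. On this event,
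$$\widehat\Delta_L-\Delta_L=\sum_v\big(G_v-\sigma^L_{s_v}(x_v)-m_{s_v}\big)+\big(Z_L-\rho^{-1}Ne^{-LA}\Pi\big)m .$$
The summands are conditionally independent and centered. Scores have mean zero, so $|m_s|^2\le E^L_{\theta_\tau,s}|G-\sigma^L_s|^2$. By Lemma 5, the right side has second moment at most
$$C\nu e^{-rL}\max_sE^L_{\theta_\tau,s}|G-\sigma^L_s|^2. \tag{4}$$

Fix $L$ and a clade $x$. As $k\to\infty$, all its values $\hat t_{ij}$ converge in probability to $t_{ij}$. Single linkage is 1-Lipschitz in the maximum norm and fixes ultrametrics. Almost every $x$ has distinct positive node ages, none equal to $L-1$. For such $x$, the dendrograms have the correct shapes with probability tending to one, and $G_{\theta_\tau}\to g(x)$ in probability.

Since $|G|\le C_L|x|$, dominated convergence shows that (4) is at most $C\nu(\varepsilon_L^2+o(1))$. Lemma 4 gives the claim under $P_{\theta_\tau}$. Lemma 2 with $L=0$ and the second inequality in (3) transfer it to $P$. ∎

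Put $\theta_h=\theta_0+h/\sqrt\nu$. The following quantity is a function of $D$:
$$\widehat\Lambda_L(h)=\exp\Big\{\nu^{-1/2}\,h\cdot\widehat\Delta_L(\theta_0)-\frac n{2\nu}\,hJ_Lh^\top\Big\}.$$
We compare it with both likelihoods through a richer observation. The use of conditional expectations for this purpose is classical (Le Cam and Yang, 1988).

**Lemma 7.** *For fixed $h$, $B\ge2$ and $X\in\{D,T\}$,*
$$\limsup_{L\to\infty}\limsup_{\tau\to\infty}E\big[\,|\Lambda_X(\theta_h)-\widehat\Lambda_L(h)\wedge B|\,;S\big]\le\frac{C(1+|h|^2)}{\log B}.$$
*In particular, $E[\,|\Lambda_D(\theta_h)-\Lambda_T(\theta_h)|\,;S]\to0$.*

*Proof.* Let $R$ consist of the complete history older than $L$ and the clades $x_v$. Then $\log\Lambda_R(\theta_h)$ is a history term plus a sum over clades. The history term is $o_*(1)$ by Lemma 2 and (2).

For fixed $L$, the conditional law of large numbers and (1) give
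$$-n^{-1}\nabla\Delta_L(\theta_0)\to J_L,\qquad\sup_\Theta|\nabla^2\Delta_L|=O_P(\nu), \tag{5}$$
where the second bound uses Lemma 1. Taylor expansion and Lemma 6 yield
$$\log\Lambda_R(\theta_h)=\log\widehat\Lambda_L(h)+o_*(1).$$
The bounded variables $\Lambda_R\wedge B$ and $\widehat\Lambda_L\wedge B$ therefore differ by $o_*(1)$. By Lemma 2 and (3), $E(\Lambda_R-B)_+\le C(1+|h|^2)/\log B$. This proves the stated bound with $\Lambda_R$ in place of $\Lambda_X$.

The observation $R$ determines $T$, and the law of $D$ given $R$ or $T$ does not depend on $\theta$. Hence
$$\Lambda_D=E[\Lambda_R\mid D],\qquad\Lambda_T=E[\Lambda_R\mid T,D].$$
Both $S$ and $\widehat\Lambda_L$ are determined by $D$, so Jensen's inequality transfers the bound to $\Lambda_D$ and $\Lambda_T$. These do not depend on $L$ or $B$, which gives the last claim. ∎

It remains to control parameters far from $\theta_0$. We follow Le Cam's testing argument (van der Vaart, 1998, Section 10.2). The index $k=\infty$ means that the counts use the true ages.

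**Lemma 8.** *There are a finite vector $\Phi$ of pair and triple counts and $c>0$, depending only on $K,\Theta,\rho$, with the following property. For all sufficiently large $k$, including $k=\infty$, and all $z$ within distance $c$ of $\pi(\Theta)$,*
$$|zw_k(\theta)-zw_k(\theta')|\ge c|\theta-\theta'|\qquad(\theta,\theta'\in\Theta).$$

*Proof.* Take $k=\infty$ and $z\in\pi(\Theta)$. Decompose each pair or triple at its common ancestors. The entries of $zw_\infty(\theta)$ are then integrals, over rational intervals or boxes, of
$$f_s(t)=2\rho\sum_u(ze^{-tA})_u\lambda_u\,(e^{tA})_{us}^2,$$
$$f_{ss'}(t,t')=4\rho^2\sum_{u,v}(ze^{-t'A})_u\lambda_u\,(e^{t'A})_{us}\,(e^{(t'-t)A})_{uv}\,\lambda_v\,(e^{tA})_{vs'}^2 .$$
These functions are analytic, so the integrals determine them. Direct calculation gives
$$f_s(0)=2\rho z_s\lambda_s,\qquad \partial_tf_{ss'}(0,0)=-4\rho^2z_s\lambda_s\lambda_{s'}q_{ss'},$$
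$$f_s'(0)=2\rho\lambda_s\Big(z_sA_{ss}-\sum_{u\ne s}z_uq_{us}\Big).$$
From these coefficients we smoothly recover $\lambda$, then $Q$, then $\mu$. The countable family of counts therefore separates points of $\Theta$, and no nonzero tangent vector annihilates all its entries.

By compactness, a finite subfamily satisfies $|z\,\partial_hw_\infty(\theta)|\ge c|h|$ for all $z\in\pi(\Theta)$, $\theta$ and $h$. Second derivatives are bounded, so the claimed inequality holds when $|\theta-\theta'|$ is below a fixed constant. The remaining triples $(z,\theta,\theta')$ form a compact set, which is handled by finitely many further counts.

As $k\to\infty$, the estimated counts in a clade of age 1 converge to the true counts in $L^2$, uniformly on $\Theta$. This follows by dominated convergence, as in Lemma 6. The derivative of a mean is a covariance with the score, so $w_k\to w_\infty$ in $C^1(\Theta)$. After decreasing $c$, the inequality persists for large $k$ and nearby $z$. ∎

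**Lemma 9.** *We have $Y(\theta_0)=O_P(\sqrt\nu)$. For each $\varepsilon>0$ there are events $\mathcal E\subset S$, determined by $D$, and $C_\varepsilon<\infty$ such that, for large $\tau$,*
$$P(\mathcal E\mid S)\ge1-\varepsilon,\qquad P_{\theta_h}(\mathcal E)\le C_\varepsilon|h|^{-d-1}\quad\text{whenever }\theta_h\in\Theta.$$

*Proof.* If the data are 1-separated, $Y(\theta)$ equals
$$Y^\circ(\theta)=\sum_v\big(\Phi_v-N_vw_k(\theta)\big).$$
Here $v$ ranges over the species alive at age 1, and $\Phi_v,N_v$ are computed from the descendants of $v$. Under $P_\theta$ the summands are conditionally independent. They are centered by the definition of $w_k$, and their moments are bounded uniformly in $\theta$ and $k$. Thus $E|Y^\circ(\theta_0)|^2\le C\nu$, which with Lemma 3 proves the first claim.

With $c$ from Lemma 8, let
$$\mathcal E=\{|Y(\theta_0)|\le B\sqrt\nu,\ \ \nu/B\le n\le B\nu,\ \ |N/n-\pi|\le c\}.$$
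By (1), this event has the required probability when $B$ is large. On $\mathcal E$, Lemma 8 gives
$$|Y(\theta_h)|\ge\frac{c|h|\sqrt\nu}{2B}\qquad\text{for }|h|\ge2B^2/c.$$
Smaller $h$ are covered by enlarging $C_\varepsilon$. Under $P_{\theta_h}$, split $\mathcal E$ into three cases.

- The data are not 1-separated. Since $n\le B\nu$, this has probability at most $B^2\nu^2e^{-c_1k}$.
- More than $B'\nu$ species are alive at age 1. Each independently has a sampled descendant with probability bounded below. For large $B'$, the probability that also $n\le B\nu$ is at most $e^{-\nu}$.
- Neither holds. The Marcinkiewicz–Zygmund inequality bounds the conditional $(d+1)$-st moment of $Y^\circ(\theta_h)$ by $C(B'\nu)^{(d+1)/2}$. By Markov's inequality, this case has probability at most $C_\varepsilon|h|^{-d-1}$.

Since $k/\tau\to\infty$ and $|h|\le C\sqrt\nu$, the last bound absorbs the first two. ∎

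**Proof of Theorem 1.** Parametrize $M$ by $h$. The prior density is bounded above and below, so it suffices to use Lebesgue measure $dh$ on the corresponding subspace, restricted to $\theta_h\in\Theta$.

For fixed $H$, Lemma 7 and dominated convergence give
$$E\Big[\int_{|h|\le H}|\Lambda_D-\Lambda_T|\,dh\,;S\Big]\to0 .$$
For $X\in\{D,T\}$ we have $E[\Lambda_X(\theta_h);\mathcal E]=P_{\theta_h}(\mathcal E)$. Lemma 9 then gives, for $H\ge1$,
$$E\Big[\int_{|h|>H}\Lambda_X\,dh\,;\mathcal E\Big]\le C_\varepsilon/H. \tag{6}$$
Hence $\int|\Lambda_D-\Lambda_T|\,dh=o_P(1)$.

By Lemma 2 and (2),
$$\int_{|h|\le1}|\log\Lambda_T|\,dh=O_P(1). \tag{7}$$
Jensen's inequality shows that $\int\Lambda_T\,dh$ is bounded away from zero in probability. This proves the main assertion. Part 1 follows by normalizing, and part 2 by applying the assertion to both models.

For part 3, every point of $M'$ has $|h|\ge c\sqrt\nu$. Lemma 9 gives $\int\Lambda_X\,p(d\theta\mid M')=O_P(\nu^{-(d+1)/2})$. The corresponding integral for $M$ is at least $\nu^{-d/2}/O_P(1)$. ∎

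## C Proof of the accuracy of the algorithm

**Lemma 10.** *For all $L\ge1$ and all $h$, $hJ_Lh^\top\ge c|h|^2$.*

*Proof.* On a clade of age $L$, let $Y_\theta=\Phi-Nw_\infty(\theta)$, computed from the true ages. As in Lemma 9, $E^L_{\theta,s}Y_\theta=0$ for all $\theta$, and $E^L_s|Y_{\theta_0}|^2\le Ce^{rL}$. Differentiate the first identity in direction $h$ and average over $s$:
$$\sum_s\pi_sE^L_s\big[(h\cdot\sigma^L_s)\,Y_{\theta_0}\big]=\rho e^{rL}\,\pi\,\partial_hw_\infty(\theta_0).$$
By Lemma 8, the right side has norm at least $ce^{rL}|h|$. By Cauchy–Schwarz, the left side has norm at most $Ce^{rL}(hJ_Lh^\top)^{1/2}$. ∎

**Proof of Theorem 2.** The grid has $O(n^{d/2})$ points. Each simulation produces a clade of fixed age, whose size has all moments. Clustering and matrix operations have polynomial cost.

Scores are obtained from the differential equations in Lemma 1. It suffices to compute them to accuracy $1/k$, provided that the same routine is used on the data and in the simulations, since this leaves the proof of Lemma 6 unchanged. Writing each off-diagonal transition entry as the branch length times a factor bounded below, this accuracy has cost polynomial in $k$ and the clade size. The expected total cost is therefore polynomial.

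By Chebyshev's inequality and a union bound, with probability tending to one all estimates of $w_k$ have error at most $1/n$. Comparing $\bar\theta$ with the grid point nearest to $\theta_0$ and using Lemmas 8 and 9 gives
$$cn|\bar\theta-\theta_0|\le2|Y(\theta_0)|+C\sqrt n=O_P(\sqrt\nu).$$
By (1), with arbitrarily high probability $\bar\theta$ belongs to a deterministic set of boundedly many points within $O(\nu^{-1/2})$ of $\theta_0$. This set does not depend on $L$. Lemma 6 therefore applies at $\bar\theta$, and (5) gives
$$\widehat\Delta_L(\bar\theta)=\widehat\Delta_L(\theta_0)-n(\bar\theta-\theta_0)J_L+\sqrt\nu\,o_*(1).$$

For fixed $L$, the simulation error in $m(\bar\theta)$ changes the left side by $O_P(1)$, and $\widehat J/n\to J_L$. By Lemma 10, $\widehat J$ is invertible with probability tending to one. Consequently,
$$(\tilde\theta-\theta_0)\widehat J=\widehat\Delta_L(\theta_0)+\sqrt\nu\,o_*(1).$$
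Thus $\log\{\Gamma(\theta_h)/\Gamma(\theta_0)\}=\log\widehat\Lambda_L(h)+o_*(1)$, uniformly for bounded $h$.

Lemma 4 gives $E|\Delta_L(\theta_0)|^2\le C\nu$. Together with Lemma 6, this makes $\widehat\Delta_L(\theta_0)/\sqrt\nu$ tight in the iterated limit. On a fixed ball, the truncation at a large $B$ in Lemma 7 is therefore inactive with high probability. Integrating that lemma and letting $B\to\infty$ yields
$$\int_{|h|\le H}|\Lambda_D-\Gamma/\Gamma(\theta_0)|\,dh=o_*(1).$$
The tail of $\Lambda_D$ is controlled by (6). The Gaussian tail of $\Gamma/\Gamma(\theta_0)$ is controlled uniformly in $L$ by the same tightness, (1) and Lemma 10. Finally, $\int\Lambda_D\,dh$ is bounded away from zero in probability, by the proof of Theorem 1. ∎

## D Proof of the necessity of superlogarithmic length

Let $K=1$ and orient the tree uniformly at random. We use the coalescent point process representation (Lambert and Stadler, 2013). Given $S$, an oriented tree with node ages $t_1,\dots,t_{n-1}$ has density $W(\tau)^{-1}\prod_if_\theta(t_i)$, where
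$$W(t)=1+\rho\lambda\,\frac{e^{(\lambda-\mu)t}-1}{\lambda-\mu},\qquad f_\theta=\frac{W'}{W^2}.$$
Let $\chi(t)=\partial_\mu\log f_\theta(t)$ at $\theta_0$. It is analytic and $\chi(t)/t\to1$ as $t\to\infty$, so it is not constant on any interval.

Fix $\ell>0$ with $3\kappa e^{-2\ell}\le r/2$. A point of the tree is *eligible* if its age lies in $[\ell,\ell+1]$ and it has a descendant speciation node younger than $\ell$. A *long tip* is a terminal branch whose upper end is eligible. Removing all long tips gives a tree $T^\circ$. Let $\mathcal V_t$ be its set of eligible points of age $t$.

**Lemma 11.** *Given $T^\circ$, the attachment points of the long tips form a Poisson process on the eligible points, with intensity $2f_{\theta_0}(t)$ per unit branch length.*

*Proof.* Adding or removing long tips changes no node younger than $\ell$, so it preserves eligibility. Removal creates no new terminal branch, because the sister subtree of a long tip contains such a node. Trees therefore correspond bijectively to a tree $T^\circ$ without long tips and a finite set of its eligible points, each marked left or right. Each insertion at age $t$ multiplies the density by $f_{\theta_0}(t)$. This is the density of the stated Poisson process. ∎

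The factor 2 is the same orientation factor that doubles the weights in Kudlicka et al. (2019).

Let $\mathcal H$ record $T^\circ$, the sequences at all its points, and the unordered sequences of the long tips. It determines $D$. By Poisson marking, the attachment points are independent given $\mathcal H$. Write $a_i$ for their ages. We show that these remain uncertain, by a second-moment form of soft covering (Wyner, 1975).

**Lemma 12.** *With probability tending to one, $\sum_i\operatorname{var}(\chi(a_i)\mid\mathcal H)\ge cn$.*

*Proof.* Let $y_v$ be the sequence at $v$, and let $\mathsf P_t$ be the substitution kernel on sequences. Given $T^\circ$ and its sequences, the ages and sequences of the long tips form a Poisson process with intensity
$$\omega(dt,y)=2f_{\theta_0}(t)\sum_{v\in\mathcal V_t}\mathsf P_t(y_v,y)\,dt .$$
Compare it with $\omega_0(dt,y)=2f_{\theta_0}(t)|\mathcal V_t|4^{-k}dt$. Cauchy–Schwarz over the $4^k$ sequences gives
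$$E\Big[\Big\|\sum_{v\in\mathcal V_t}\big(\mathsf P_t(y_v,\cdot)-4^{-k}\big)\Big\|_1^2\ \Big|\ T^\circ\Big]\le\sum_{v,v'\in\mathcal V_t}\Big[(1+3e^{-2t_{vv'}})^k-1\Big].$$
Here $t_{vv'}\ge\ell$ is the age of the common ancestor, with $t_{vv}=t$.

Each term with $t_{vv'}\ge\log\tau$ is at most $e^{3\kappa/\tau}-1=o(1)$, and $En^2\le C\nu^2$. Every other term is at most $\sqrt\nu$, by the choice of $\ell$. Choosing one sampled descendant of each $v$ bounds the expected number of those terms by
$$En+\int_0^{\log\tau}2\lambda e^{r(\tau-u)}e^{2ru}\,du\le C\nu\tau^r.$$
The expected sum is thus $o(\nu^2)$, uniformly in $t$. Hence $\|\omega-\omega_0\|_1=o_P(\nu)$.

Define
$$V(\omega)=\sum_y\min_b\int(\chi(t)-b)^2\,\omega(dt,y).$$
Since $\chi$ is bounded on $[\ell,\ell+1]$, we have $|V(\omega)-V(\omega_0)|\le C\|\omega-\omega_0\|_1$. Since $\chi$ is not constant and $|\mathcal V_t|\ge|\mathcal V_{\ell+1}|$, we have $V(\omega_0)\ge c|\mathcal V_{\ell+1}|$.

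Each species alive at age $\ell+1$ is independently eligible with a fixed positive probability. By (1), $V(\omega)\ge cn$ with probability tending to one. The sum in the lemma is a Poisson sum of bounded nonnegative terms, with conditional mean $V(\omega)$ and variance at most $CV(\omega)$. Chebyshev's inequality completes the proof. ∎

**Proof of Theorem 3.** Given $\mathcal H$, redraw all attachment points independently. This gives a tree $T'$ with attachment ages $a'_i$. The trees $T$ and $T'$ are conditionally independent and identically distributed, and they share the data $D$. Put
$$\xi=\nu^{-1/2}\sum_i\big(\nabla\log f_{\theta_0}(a'_i)-\nabla\log f_{\theta_0}(a_i)\big).$$
The summands are bounded, conditionally independent and centered. By Lemma 12, (1) and the central limit theorem for the $\mu$-coordinate, $|\xi|$ is bounded away from zero in probability.

The analogous sum of second derivatives, without normalization, is conditionally centered and hence $O_P(\sqrt\nu)$. Third derivatives are bounded. Therefore, uniformly on the disc $|h|\le1$,
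$$\log\frac{\Lambda_{T'}(\theta_h)}{\Lambda_T(\theta_h)}=h\cdot\xi+o_P(1).$$
The ratio of the two posterior densities is thus $\exp\{b+h\cdot\xi+o_P(1)\}$ for a random constant $b$. The strip $|b+h\cdot\xi|<|\xi|/8$ covers less than a quarter of the disc. Outside it, with probability tending to one, the ratio differs from 1 by at least $c\min(|\xi|,1)$.

We also have $\int\Lambda_T\,dh=O_P(1)$. This concerns $T$ alone, so it follows from $E\Lambda_T=1$ and (6) applied with an auxiliary alignment of $\lceil\tau^2\rceil$ sites. By (7), the posterior density of $h$ given $T$ is bounded away from zero, in probability, on at least half of the disc.

On at least a quarter of the disc both bounds hold. Hence $\|p(\theta\mid T)-p(\theta\mid T')\|_{\rm TV}$ is bounded away from zero in probability. Finally, conditional independence, Jensen's inequality and the triangle inequality give
$$P\big(\|p(\theta\mid T)-p(\theta\mid D)\|_{\rm TV}<\delta\mid S\big)^2\le P\big(\|p(\theta\mid T)-p(\theta\mid T')\|_{\rm TV}<2\delta\mid S\big).$$
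The right side tends to zero as $\tau\to\infty$ and then $\delta\downarrow0$. ∎
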